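# Making the Protocol the Only Equilibrium Outcome: A Sharp Intervention Threshold for Balanced Resource-Sharing Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intervention device can make an efficient protocol an equilibrium of a repeated game, but inefficient equilibria usually survive. We ask how strong the device must be to make the protocol the only subgame perfect equilibrium outcome. We assume finite action sets, perfect monitoring, and patient users. For resource-sharing games in which maximal usage is dominant without intervention and a balance condition holds, we find the exact threshold. If cooperation under full intervention can give every user more than selfish play gives without intervention, then no intervention rule improves the worst equilibrium. If it cannot even match selfish play, then every feasible and strictly individually rational payoff can be made the payoff of the unique equilibrium outcome. The class includes two-user power control, equal-gain power control, random access, and flow control with binding rate limits. The positive result also holds for nearly balanced games. For time-sharing targets in balanced games, we give an explicit protocol and a sufficient discount factor.

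## I. Introduction

Selfish users who share a channel or a server tend to overuse it. Intervention [2] addresses this problem with a device that follows an announced rule and can degrade the users' service. Xiao, Park, and van der Schaar [1] combined intervention with repeated play. They proved folk theorems, constructed efficient time-sharing protocols, and related the required patience to the capability of the device.

These results make the protocol *one* equilibrium. Consider the protocol of [1] in a power control game with three or more users. If everyone always transmits at full power, no single user can prevent the punishment, so this behavior is also an equilibrium. It is worse than anything that can happen in equilibrium without the device. A designer who promises minimum payoffs therefore needs the protocol to be followed in *every* equilibrium.

Uniqueness was studied for one-shot power control in [3], where the device reacts to the powers chosen in the same period. We borrow the term "strongly sustain" from that work. Later results on repeated games with limited monitoring [4] or refundable deposits [5] construct good equilibria without excluding bad ones. The influence of a committed player is the subject of [6]. Repeated implementation theory [7] does control all equilibria, but its planner chooses the outcomes. Our device has only a bounded physical effect, and the users can reward and punish each other for resisting it. To our knowledge, the capability needed for uniqueness in this setting has not been determined.

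We address three design questions, assuming finite action sets and perfect monitoring throughout.

The first is which payoffs can be made unique. We prove that a folk theorem survives *every* intervention rule on the interior of the set of payoffs that the users can produce whatever the device does, provided they exceed the minmax payoffs without intervention. We also prove an all-or-nothing result for games in which two device actions induce unique, pure, strictly ranked stage equilibria. If the device can make even one outcome unique, however bad, then for patient users it can make any interior payoff of the folk theorem unique.

The second question is the required capability. Theorem 1 gives the exact threshold for balanced resource-sharing games, leaving only the case of equality open. The device can enforce cooperation when it can wipe out the gains from cooperation. Below that capability, the welfare it can guarantee to patient users is that of selfish play. Above it, the device can guarantee the full optimum. In equal-gain power control, a jammer received at 59% of one user's maximum power suffices for every number of users and every noise level.

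The third question is the required patience. In balanced games above the threshold, Theorem 2 gives an explicit protocol and a sufficient discount factor for every time-sharing target that dominates selfish play.

Several of our tools are known. Ranking the agents and penalizing the first deviator come from [16] and [15]. Keeping an account vector in a ball follows [11], [12]. We use transfers between continuation payoffs as in [13], backward growth of payoff sets as in [14], and the punishment phases of [8]. Our debt rule enforces a linear constraint on payoffs, in the spirit of [17].

Section II gives the model. Section III treats general stage games. Section IV derives the threshold and the explicit protocol, and Section V applies them. Section VI concludes.

## II. Model of Repeated Games With Intervention

### A. The Stage Game

There are $N\ge2$ users and a device, indexed by $0$. The action sets $A_0,A_1,\dots,A_N$ are finite. User $i$ receives $u_i(a_0,\mathbf a)$, where $\mathbf a=(a_1,\dots,a_N)$. The device has a null action $0$ and can only punish: $u_i(a_0,\mathbf a)\le u_i(0,\mathbf a)$.

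The pure-action minmax payoffs with and without intervention are
$$\underline v_i^w=\min_{a_0,\mathbf a_{-i}}\max_{a_i}u_i(a_0,\mathbf a),\qquad \underline v_i^o=\min_{\mathbf a_{-i}}\max_{a_i}u_i(0,\mathbf a).$$
Let $\mathcal F$ be the convex hull of all the vectors $\mathbf u(a_0,\mathbf a)$. For a pure or mixed device action $\alpha$, let $\mathcal F(\alpha)$ be the convex hull of the vectors $\mathbf u(\alpha,\mathbf a)$. The set of feasible and strictly individually rational payoffs is
$$\mathcal V=\{\mathbf v\in\mathcal F:\mathbf v>\underline{\mathbf v}^w\}.$$
Vector inequalities, strict or weak, hold in every coordinate.

### B. The Repeated Game

In each period $t=0,1,\dots$, the users and the device act simultaneously, and all actions are then observed. The device follows an announced *rule* $\sigma_0$, which maps histories to $A_0$. Rules are deterministic unless stated otherwise. They may depend on the discount factor $\delta$ and have unlimited memory.

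Put $H=1/(1-\delta)$. User $i$'s *total payoff* is $X_i=\mathbb E\sum_t\delta^tu_i(a_0^t,\mathbf a^t)$, and its *payoff* is $U_i=X_i/H$. Users may randomize. Every rule has a subgame perfect equilibrium (SPE), by the truncation argument of [19].

### C. Problem Formulation

**Definition 1.** A rule *strongly sustains* $\mathbf v$ if it has a pure-strategy SPE, all its SPE generate the same sequence of action profiles with probability one, and this sequence has payoff $\mathbf v$.

Let $W$ be a continuous nondecreasing welfare function. The design problem in [1] evaluates a rule at its best equilibrium. We evaluate it at its worst, and define the *guaranteed welfare*
$$\mathcal W(\delta)=\sup_{\sigma_0}\ \inf_{\sigma\text{ an SPE under }\sigma_0}W(\mathbf U(\sigma_0,\sigma)).$$

## III. Strongly Sustainable Payoffs and Structures of Intervention Rules

### A. Payoffs That No Rule Can Remove

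**Proposition 1.** *Let $\mathbf z>\underline{\mathbf v}^o$ be an interior point of $\bigcap_\alpha\mathcal F(\alpha)$, where $\alpha$ ranges over mixed device actions. There is $\underline\delta<1$ such that, for every $\delta>\underline\delta$ and every rule, even a randomized one, $\mathbf z$ is the payoff of a pure-strategy SPE.*

*Proof:* See Appendix A.

In this equilibrium, the users keep an account of the difference between their payoffs and $\mathbf z$, and they steer it back toward zero. This cancels the effect of the device. In particular, a sufficiently weak device cannot select an equilibrium for patient users when the folk theorem without intervention has an interior.

### B. From One Unique Outcome to All of Them

**Proposition 2.** *Suppose that there are two device actions under each of which the stage game has exactly one Nash equilibrium. Suppose that both equilibria are pure and that every user strictly prefers the first. Let $\mathbf v\in\mathcal V$ satisfy $\mathbf v\ge\mathbf w$ for some interior point $\mathbf w$ of $\mathcal V$. Then there is $\underline\delta<1$ such that, at every $\delta>\underline\delta$ at which some payoff is strongly sustainable, $\mathbf v$ is strongly sustainable.*

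*Proof:* See Appendix B.

*1) Structure of the intervention rule:* The device announces a path and $N$ fallback rules $\sigma^1,\dots,\sigma^N$. It follows the path until some user departs from it. It then switches permanently to $\sigma^k$, where $k$ is the smallest index among the users who have just departed. We call this a *priority rule*.

User $k$ must prefer every equilibrium of $\sigma^l$, for $l>k$, to every equilibrium of $\sigma^k$. Then user 1 complies whatever the others do, so user 2 complies, and so on. The difficulty lies in controlling all equilibria of the fallback rules. We build these rules backward from the one outcome that is already unique.

*2) Discussion and example:* Consider power control with
$$u_i=\log_2\Big(1+\frac{h_{ii}a_i}{n_i+h_{i0}a_0+\sum_{j\ne i}h_{ij}a_j}\Big)\tag{1}$$
and arbitrary positive gains and noise powers. Full power is strictly dominant for every $a_0$. As $a_0\to\infty$, we have $a_0u_i\to h_{ii}a_i/(h_{i0}\ln2)$, so for large $a_0$ full power uniquely maximizes the sum rate. Under permanent jamming each user can secure its full-power payoff, so this outcome is strongly sustained. Proposition 2 therefore applies to every such network with a sufficiently strong jammer.

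## IV. Detailed Analysis of the Required Capability

### A. A Class of Resource-Sharing Games

**Assumption 1.** For $i=0,\dots,N$, the set $A_i\subset[0,\infty)$ contains $0$ and has largest element $\bar a_i>0$. Write $\bar{\mathbf a}=(\bar a_1,\dots,\bar a_N)$ and $\mathbf f=\mathbf u(0,\bar{\mathbf a})$. For every user $i$:

1. $u_i$ is nonnegative, vanishes when $a_i=0$, and is nonincreasing in $a_0$ and in the other users' actions;
2. $\bar a_i$ is strictly dominant when $a_0=0$;
3. $\underline v_i^w<f_i$.

Thus $\mathbf f=\underline{\mathbf v}^o>\mathbf 0$ is the payoff of selfish play. The quantity that determines the threshold is
$$\rho=\max\{t:\ t\mathbf f\le\mathbf y\text{ for some }\mathbf y\in\mathcal F(\bar a_0)\}.\tag{2}$$
It compares cooperation under full intervention with selfish play under no intervention, and it is the value of a linear program.

Let $\boldsymbol\Delta=\mathbf f-\mathbf u(\bar a_0,\bar{\mathbf a})>\mathbf 0$ be the loss caused by one period of full intervention. For $a_0\in\{0,\bar a_0\}$, measure user $i$'s gain over selfish play in units of this loss:
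$$G_i(a_0,\mathbf a)=\frac{u_i(a_0,\mathbf a)-u_i(a_0,\bar{\mathbf a})}{\Delta_i}.$$

**Definition 2.** The *imbalance* $\varepsilon\ge0$ is the maximum of $G_j(a_0,\mathbf a)-G_i(a_0,\mathbf a)$ over $a_0\in\{0,\bar a_0\}$, users $i,j$, and profiles with $a_i=\bar a_i$. The game is *balanced* if $\varepsilon=0$.

**Remark 1.** Balance says that nobody gains more than a user who takes its maximal action. Section V verifies it in four families of games.

Let $\mathbf p$ be a probability vector with positive entries. Define the *charge*
$$g(a_0,\mathbf a)=\begin{cases}\max\{0,\ \mathbf p\cdot\mathbf G,\ G_j\},&\text{if }\mathbf a\text{ differs from }\bar{\mathbf a}\text{ in coordinate }j\text{ only},\\ \max\{0,\ \mathbf p\cdot\mathbf G\},&\text{otherwise},\end{cases}\tag{3}$$
where $\mathbf G$ is evaluated at $(a_0,\mathbf a)$. Put $\kappa(\mathbf p)=1-\max_{\mathbf a}g(\bar a_0,\mathbf a)$.

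### B. The Threshold

**Theorem 1.** *Suppose that Assumption 1 holds.*

*(a) Let $\rho>1$ and $\mathbf f<\mathbf z<\rho\mathbf f$. For all $\delta$ close to $1$, the payoff $\mathbf z$ is a pure-strategy SPE payoff under every rule, even a randomized one. Hence no payoff is strongly sustainable for $\delta$ close to $1$, and $\lim_{\delta\to1}\mathcal W(\delta)=W(\mathbf f)$.*

*(b) Let $\rho<1$ and let the game be balanced. Then each $\mathbf v\in\mathcal V$ is strongly sustainable for all $\delta$ close to $1$, and $\lim_{\delta\to1}\mathcal W(\delta)=\sup_{\mathcal V}W$.*

*(c) More generally, the conclusions of (b) hold whenever some $\mathbf p$ satisfies*
$$\kappa(\mathbf p)>\varepsilon\sum_{k=1}^N\frac1{p_k}.\tag{4}$$

*Proof:* See Appendix C.

**Remark 2.** The set $\mathcal V$ is the entire set in the folk theorems of [1], including its Pareto boundary. Above the threshold, uniqueness therefore costs no efficiency. Condition (4) is strict and continuous in the payoffs, so the conclusion survives small perturbations that preserve Assumption 1.

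### C. The Debt Rule

The positive result rests on the following rule. The device keeps one number $Q_t$, the users' common debt. It starts from $Q_0=q$ and sets
$$J_t=\mathbb 1\{Q_t\ge1\},\qquad a_0^t=J_t\bar a_0,\qquad Q_{t+1}=\frac{Q_t+g(a_0^t,\mathbf a^t)-J_t}{\delta}.\tag{5}$$
The users' average gain is added to the debt and is later taken back, with interest, by intervention. In a balanced game, a selfish user never loses more than it has gained. Cooperation then has no surplus to distribute, and the equilibrium payoff is unique.

The debt rule is never used on the path of the final protocol. Its purpose is to make the consequences of a deviation predictable.

### D. An Explicit Protocol and Its Discount Factor

Let $\bar v_i=\max u_i$, which user $i$ obtains by taking $\bar a_i$ while everyone else takes $0$. Fix $\mathbf p$ with $\kappa=\kappa(\mathbf p)>0$. Appendix C shows that this is possible when $\rho<1$. Put
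$$s=\min_i\frac{f_i}{\bar v_i},\qquad\theta=\kappa\min_i\frac{\Delta_i}{f_i}.$$

**Theorem 2.** *Suppose that Assumption 1 holds, the game is balanced, and $\rho<1$. Let $\mathbf v\ge\mathbf f$ satisfy $\sum_iv_i/\bar v_i=1$. Then $\mathbf v$ is strongly sustainable whenever*
$$\delta\ge1-\frac{\theta s}{34}.\tag{6}$$
*On the equilibrium path, one user is active in each period and the device never intervenes.*

*Proof:* See Appendix D.

The protocol is a priority rule over an earliest-deadline schedule. Its fallback $\sigma^k$ orders user $k$ to be silent for a fixed time, and it charges each violation to the common debt.

## V. Applications

### A. Power Control

The game (1) satisfies Assumption 1. With two users it is balanced for all gains, because $a_i=\bar a_i$ implies $G_i\ge0\ge G_j$ for $j\ne i$.

Now take any $N$, with all gains equal to $1$, all $\bar a_i=1$ for $i\ge1$, and common noise $\nu>0$. A user at full power has the highest rate, so the game is balanced. By symmetry, $\rho$ is the largest sum rate under full jamming divided by $Nf_1$.

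The sum rate is maximized with either one user or all users at full power (see also [20]). To see this, let $I=\nu+\bar a_0+\sum_ja_j$. The derivative of the sum rate in $a_i$ has the sign of $N-\sum_{j\ne i}I/(I-a_j)$, which is nondecreasing in $a_i$. Hence binary powers are optimal. With $k$ active users, the sum rate is proportional to $k/m(k)$, where $m(k)$ is the logarithmic mean of $\nu+\bar a_0+k-1$ and $\nu+\bar a_0+k$. Since $m$ is concave, the maximum is at $k=1$ or $k=N$.

The case $k=N$ gives less than $Nf_1$. Thus $\rho<1$ exactly when $\bar a_0$ exceeds
$$a_0^*=\frac1{\big(1+\frac1{\nu+N-1}\big)^N-1}-\nu,\tag{7}$$
and $\rho>1$ when $\bar a_0<a_0^*$.

For $\nu\le1/2$, the power in (7) is at least $e$, so $a_0^*<1/(e-1)<0.59$. For $\nu\ge1/2$, Bernoulli's inequality gives $a_0^*\le(1-\nu)(1-1/N)<1/2$. As an example, take $N=10$ and $\nu=0.1$. The limiting guaranteed sum rate jumps from $1.50$ to $3.46$ bits per channel use as $\bar a_0$ crosses $a_0^*\approx0.44$.

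With uniform $\mathbf p$, we have $\theta=1-\rho$ in this game. Fix $\nu<1/(e-1)$ and let $N$ grow. For equal time shares, (6) requires $H$ of order $N^2$ if $\bar a_0$ is fixed above $1/(e-1)-\nu$. It requires $H$ of order $N$ if $\bar a_0=N$. The latter order is optimal for time sharing, because the first slot alone is a share $1/H$.

### B. Flow Control and Random Access

Suppose that Assumption 1 holds and $u_i=\phi_i(a_i)\psi(a_0,\mathbf a)$, with $\phi_i$ nonnegative and nondecreasing and $\psi\ge0$. Then
$$G_j\le\frac{\psi(a_0,\mathbf a)-\psi(a_0,\bar{\mathbf a})}{\psi(0,\bar{\mathbf a})-\psi(\bar a_0,\bar{\mathbf a})},$$
with equality when $a_j=\bar a_j$. Such a game is balanced, however different the users are.

The flow control game of [1] has this form, with $\phi_i=a_i^{\beta_i}$ and $\psi=\max\{0,\mu-a_0-\sum_ja_j\}$. It satisfies Assumption 1 when the rate limits bind, that is, when $\bar a_i\le\beta_i(\mu-\sum_j\bar a_j)$ for all $i$.

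In slotted random access, $u_i=(1-a_0)a_i\prod_{j\ne i}(1-a_j)$, where all transmission probabilities are less than $1$. This also has the product form, with $\phi_i=a_i/(1-a_i)$. Let $\rho_0$ be the value of (2) with $\mathcal F(0)$ in place of $\mathcal F(\bar a_0)$. Then $\rho=(1-\bar a_0)\rho_0$, so the critical jamming probability is $1-1/\rho_0$.

## VI. Conclusion

We determined the intervention capability needed to make a protocol the only equilibrium outcome in balanced resource-sharing games with patient users. Below the threshold, no rule improves the worst equilibrium. Above it, the whole folk theorem holds with a unique outcome. The case $\rho=1$ and the exact threshold for unbalanced games remain open. We have not treated continuous action sets or imperfect monitoring.

## Appendix A: Proof of Proposition 1

Write $|\cdot|$ for the Euclidean norm and $\mathbf e_i$ for the unit vectors. Put $M_i=\max|u_i|$ and $M=\max_iM_i$.

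**Lemma 1.** *Let $r,D>0$, $R=\max\{2r,D^2/r\}$, and $\delta\ge1-r/(2R)$. If $|\mathbf x|\le R$, $|\mathbf d|\le D$, and $\mathbf x\cdot\mathbf d\le-r|\mathbf x|$, then $|\mathbf x+\mathbf d|/\delta\le R$.*

*Proof:* We have $|\mathbf x+\mathbf d|^2\le|\mathbf x|^2-2r|\mathbf x|+D^2$. Since $R\ge2r$, the right side is largest at $|\mathbf x|=R$. There it is at most $R^2-rR\le(R-r/2)^2\le\delta^2R^2$. ∎

Put $\mathbf z^i=\mathbf z-\eta\mathbf e_i$. Choose $\eta,r>0$ so that $z_i^i>\underline v_i^o$ for all $i$, and so that the closed balls of radius $r$ around $\mathbf z,\mathbf z^1,\dots,\mathbf z^N$ lie in every $\mathcal F(\alpha)$. Apply Lemma 1 with $D=2M\sqrt N$. Fix any rule.

*Tracking.* To track $\mathbf y\in\{\mathbf z,\mathbf z^1,\dots,\mathbf z^N\}$, the users start with $\mathbf x=\mathbf 0$. At each history they know the device's mixed action $\alpha$. They play a designated profile $\mathbf a$ that maximizes $\mathbf x\cdot\mathbf u(\alpha,\mathbf a)$, and then update
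$$\mathbf x\leftarrow\big(\mathbf x+\mathbf y-\mathbf u(\alpha,\mathbf a)\big)/\delta.$$
This choice gives $\mathbf x\cdot(\mathbf y-\mathbf u(\alpha,\mathbf a))\le-r|\mathbf x|$, so $|\mathbf x|\le R$ at all times. By telescoping, the expected total continuation payoff is exactly $H\mathbf y+\mathbf x$.

*Punishment.* To punish $i$, the other users play for $L$ periods a profile that attains $\underline v_i^o$. All users then track $\mathbf z^i$. The total payoff from that point on is $H\mathbf z^i$ after every history. During the $L$ periods, user $i$ therefore faces a finite decision problem. It follows a pure strategy that is optimal at every history, and its choices in these periods never count as deviations.

The users begin by tracking $\mathbf z$. Any deviation starts the punishment of the deviator with the smallest index.

Since the device can only lower payoffs, a deviation gives user $i$ a total payoff of at most
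$$Hz_i^i+2M-(\delta+\dots+\delta^L)(z_i^i-\underline v_i^o).$$
Fix $L$ with $L(z_i^i-\underline v_i^o)>2M+R$ for all $i$. For $\delta$ close to $1$, this bound is less than $Hz_i^i-R$.

Compliance gives at least $Hz_i^i-R$ during any tracking phase. During another user's punishment it gives at least $Hz_i-2ML$, which exceeds $Hz_i^i$ once $H\eta>2ML$. By the one-shot deviation principle, the strategies form an SPE, and its payoff is $\mathbf z$. None of the constants depends on the rule. ∎

## Appendix B: Proof of Proposition 2

Say that a rule *pins $\mathbf y$ within $K$* if it has a pure-strategy SPE and every SPE total payoff $\mathbf X$ satisfies $\max_i|X_i-y_i|\le K$.

### A. Priority Rules

**Lemma 2.** *Consider a path whose total continuation payoffs satisfy $|X_k^t-y_k|\le E_k$ for all $t$ and $k$. Let each of $\sigma^1,\dots,\sigma^N$ have a pure-strategy SPE. Suppose that there are numbers $b_k\le y_k$ such that user $k$'s total payoff is*

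- *at least $b_k$ in every SPE of $\sigma^l$, for each $l>k$;*
- *less than $b_k-2E_k-4M_k$ in every SPE of $\sigma^k$.*

*Then the priority rule strongly sustains the payoff of the path, and every SPE follows the path.*

*Proof:* Placing one period in front of a total payoff $Z_k$ changes it by at most $2M_k$, because $(1-\delta)|Z_k|\le M_k$.

Fix an SPE. Let $h^t$ be the history in which the path has been followed for $t$ periods. Suppose inductively that users $1,\dots,k-1$ comply at every $h^t$. If user $k$ departs at $h^t$, it triggers $\sigma^k$ and receives less than $b_k-2E_k-2M_k$.

User $k$ could instead comply for as long as the path lasts, and use its equilibrium strategy afterward. If nobody ever departs, it receives $X_k^t\ge b_k-E_k$. If the first departure occurs at time $\tau\ge t$, it triggers some $\sigma^l$ with $l>k$. User $k$ then receives at least
$$X_k^t-\delta^{\tau-t}X_k^\tau+\delta^{\tau-t}(b_k-2M_k)\ \ge\ b_k-2E_k-2M_k.$$
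Departing is thus strictly worse, and $k$ complies at every $h^t$. By induction, every SPE follows the path.

The same inequalities show that compliance, followed after any departure by a pure-strategy SPE of the fallback rule, is an SPE. ∎

### B. Constructing the Fallback Rules

**Lemma 3.** *Let the device play $a_0$ and then, after the profile $\mathbf a$, switch to a rule that pins $\mathbf y(\mathbf a)$ within $K$. Put $\boldsymbol\varphi(\mathbf a)=\mathbf u(a_0,\mathbf a)+\delta\mathbf y(\mathbf a)$. Let $\mathbf a^*$ be a profile, and let $S$ contain all users except at most one. Suppose that*

- *$\varphi_j(a_j^*,\mathbf a_{-j})>\varphi_j(\mathbf a)+2K$ whenever $j\in S$ and $a_j\ne a_j^*$;*
- *$\boldsymbol\varphi$ does not depend on the action of a user outside $S$.*

*Then the combined rule pins $\boldsymbol\varphi(\mathbf a^*)$ within $K$.*

*Proof:* For any choice of continuation equilibria, the payoffs of the first-period game are within $K$ of $\boldsymbol\varphi$. Hence $a_j^*$ is strictly dominant for every $j\in S$, and $\boldsymbol\varphi$ equals $\boldsymbol\varphi(\mathbf a^*)$ on the remaining profiles. For existence, choose pure continuation equilibria and let the remaining user, if any, play a pure best reply. ∎

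Fix a vector $\boldsymbol\Delta>\mathbf 0$. An *anchor of length $m$* at $\delta$ is a family of rules that pin $\mathbf c-q\boldsymbol\Delta$ within $1$, for $q=0,\dots,m$ and some vector $\mathbf c$.

**Lemma 4.** *For each interior point $\mathbf w$ of $\mathcal V$, there are $m$, $K'$, and $\underline\delta<1$ with the following property. If $\delta>\underline\delta$ and an anchor of length $m$ exists at $\delta$, then some rule pins $H\mathbf w$ within $K'$.*

*Proof:* We choose the constants in the following order.

1. Take $r>0$ such that the closed ball of radius $r$ around $\mathbf w$ lies in $\mathcal F$, and $w_i-\underline v_i^w\ge2r$ for all $i$.
2. Put $K=(N+1)M+2$ and $B=2M\sqrt N$.
3. Take $0<\eta\le1/8$ with $B\sqrt{2\eta}\le r$, and take $C$ with $C\eta>\max\{2K,B+r\}$.
4. Put $D=B+2NC$, and let $R$ be as in Lemma 1.
5. Take integers $L\ge R/r$ and $q_0>(4M+4)/\min_i\Delta_i$. Put $m=q_0NL$.

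Let $\delta$ be large enough that Lemma 1 applies, $\delta^L\ge1/2$, and $ML(1-\delta^L)\le1$. Define
$$\mathbf c_0=L\mathbf w+\delta^L\mathbf c,\qquad\mathbf c_{n+1}=\mathbf w+\delta\mathbf c_n.$$
We claim that for every $n$ and every $|\mathbf x|\le R$, some rule pins $\mathbf c_n+\mathbf x$ within $K$. Since $\mathbf c_n\to H\mathbf w$, this proves the lemma with $K'=K+1$.

*The case $n=0$.* The point $\mathbf w+\mathbf x/L$ is in $\mathcal F$, so it is a convex combination of $N+1$ pure-action payoffs. Multiply the weights by $L$, and round each up or down so that they sum to $L$. This gives $L$ profiles of device and user actions whose payoffs $\mathbf u^0,\dots,\mathbf u^{L-1}$ sum to within $(N+1)M$ of $L\mathbf w+\mathbf x$ in each coordinate.

Prescribe these profiles for $L$ periods. The device plays its part regardless of the history, and counts the pairs (user, period) in which the prescription is violated. If the final count is $d$, it switches to the anchor rule with $q=q_0d$.

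Apply Lemma 3 backward, with $S$ containing all users and with error $1$. One more violation costs its author at least $\delta^Lq_0\min_i\Delta_i>2M+2$, while its stage gain is at most $2M$. Hence at time $t$, after $d$ violations, the continuation rule pins
$$\sum_{\tau=t}^{L-1}\delta^{\tau-t}\mathbf u^\tau+\delta^{L-t}(\mathbf c-q_0d\boldsymbol\Delta)$$
within $1$. For $t=d=0$, this vector is within $(N+1)M+1$ of $\mathbf c_0+\mathbf x$. This proves the claim for $n=0$.

*From $n$ to $n+1$.* Let $\boldsymbol\lambda=\mathbf x/|\mathbf x|$, or any unit vector if $\mathbf x=\mathbf 0$. We choose $a_0$, $\mathbf a^*$, and $S$ so that
$$1+\lambda_j\ge\eta\ \text{ for }j\in S,\qquad\boldsymbol\lambda\cdot(\mathbf w-\mathbf u(a_0,\mathbf a))\le-r\ \text{ whenever }\mathbf a_S=\mathbf a_S^*.\tag{8}$$

If $1+\lambda_j\ge\eta$ for all $j$, let $S$ contain all users and let $(a_0,\mathbf a^*)$ maximize $\boldsymbol\lambda\cdot\mathbf u$. Then (8) follows from the choice of $r$.

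Otherwise, $|\boldsymbol\lambda+\mathbf e_i|^2=2(1+\lambda_i)<2\eta$ for some $i$, and so $|\lambda_j|\le1/2$ for $j\ne i$. Let $S$ omit $i$, and let $(a_0,\mathbf a_{-i}^*)$ attain $\underline v_i^w$. For every $a_i$,
$$\boldsymbol\lambda\cdot\big(\mathbf w-\mathbf u(a_0,a_i,\mathbf a^*_{-i})\big)\le-(w_i-\underline v_i^w)+B\sqrt{2\eta}\le-r,$$
so (8) holds again.

For every profile $\mathbf a$, define
$$\mathbf P(\mathbf a)=C\sum_{j\in S:\,a_j\ne a_j^*}(\boldsymbol\lambda+\mathbf e_j),\qquad\mathbf d(\mathbf a)=\mathbf w-\mathbf u(a_0,\mathbf a)-\mathbf P(\mathbf a).$$
Then $|\mathbf d(\mathbf a)|\le D$. We also have $\boldsymbol\lambda\cdot\mathbf d(\mathbf a)\le-r$. When the sum is empty, this is (8). Otherwise, it follows from $\boldsymbol\lambda\cdot\mathbf P(\mathbf a)\ge C\eta>B+r$.

By Lemma 1 and the induction hypothesis, some rule pins
$$\mathbf y(\mathbf a)=\mathbf c_n+(\mathbf x+\mathbf d(\mathbf a))/\delta$$
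within $K$. With these continuations, $\boldsymbol\varphi(\mathbf a)=\mathbf c_{n+1}+\mathbf x-\mathbf P(\mathbf a)$. A departure by $j\in S$ lowers $\varphi_j$ by $C(1+\lambda_j)>2K$, whatever the others do. Lemma 3 completes the induction. ∎

**Lemma 5.** *Let $\mathbf v\in\mathcal V$ satisfy $\mathbf v\ge\mathbf w$ for some interior point $\mathbf w$ of $\mathcal V$. There are $m$ and $\underline\delta<1$ such that $\mathbf v$ is strongly sustainable at every $\delta>\underline\delta$ at which an anchor of length $m$ exists.*

*Proof:* Choose $\eta>0$ so that every $\mathbf w-\eta\mathbf e_k$ is interior to $\mathcal V$. Lemma 4 gives rules $\sigma^k$ that pin $H(\mathbf w-\eta\mathbf e_k)$ within a common constant $K'$.

We use the following result from [9, Lemma 2] and [10, Lemma 3.7.2]. Given a positive tolerance, for all $\delta$ close to $1$, the payoff $\mathbf v$ is generated by a sequence of pure profiles whose continuation payoffs all lie within that tolerance of $\mathbf v$.

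Take tolerance $\eta/4$. Lemma 2 applies with $y_k=Hv_k$, $E_k=H\eta/4$, and $b_k=Hw_k-K'$, as soon as $H\eta/2>2K'+4M$. ∎

### C. Completing the Proof

Let $\boldsymbol\Delta>\mathbf 0$ be the difference between the two stage equilibrium payoffs. Suppose that a rule $\sigma^*$ strongly sustains some payoff at $\delta$. For $0\le q\le m$, let the device play the second action for $q$ periods, then the first for $m-q$ periods, and then start $\sigma^*$, regardless of the history.

By backward induction, every SPE plays the unique stage equilibrium in each of the first $m$ periods. The rule therefore pins $\mathbf c-\sum_{t<q}\delta^t\boldsymbol\Delta$ exactly, where $\mathbf c$ does not depend on $q$. These rules form an anchor of length $m$ once $\delta$ exceeds a bound that depends only on $m$ and $\boldsymbol\Delta$. Lemma 5 proves the proposition. ∎

## Appendix C: Proof of Theorem 1

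### A. Below the Threshold

Under Assumption 1,
$$\mathbf 0\le\mathbf z\le\mathbf y\ \text{ and }\ \mathbf y\in\mathcal F(\alpha)\quad\Longrightarrow\quad\mathbf z\in\mathcal F(\alpha).\tag{9}$$
Indeed, take any $\boldsymbol\lambda\in\mathbb R^N$, with positive part $\boldsymbol\lambda^+$. Choose a profile that maximizes $\boldsymbol\lambda^+\cdot\mathbf u(\alpha,\cdot)$, and set $a_i=0$ whenever $\lambda_i<0$. The resulting profile satisfies $\boldsymbol\lambda\cdot\mathbf u\ge\boldsymbol\lambda^+\cdot\mathbf y\ge\boldsymbol\lambda\cdot\mathbf z$. Thus no hyperplane separates $\mathbf z$ from $\mathcal F(\alpha)$.

By (9) and monotonicity in $a_0$, every $\mathcal F(\alpha)$ contains the box $[\mathbf 0,\rho\mathbf f]$. If $\rho>1$, Proposition 1 applies to every $\mathbf z$ with $\mathbf f<\mathbf z<\rho\mathbf f$. Two different choices of $\mathbf z$ rule out strong sustainment.

Letting $\mathbf z$ approach $\mathbf f$ gives $\limsup_{\delta\to1}\mathcal W(\delta)\le W(\mathbf f)$. Under the null rule, each user can secure $f_i$, so $\mathcal W(\delta)\ge W(\mathbf f)$. This proves (a).

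### B. Equilibria of the Debt Rule

**Lemma 6.** *Let $\kappa=\kappa(\mathbf p)>0$, and suppose that $\kappa(H-1)\ge1+\max_{\mathbf a}g(0,\mathbf a)$. For every $q\in[0,\kappa H]$, always playing $\bar{\mathbf a}$ is an SPE under the debt rule (5). Every SPE satisfies*
$$X_i=Hf_i-q\Delta_i+\Delta_iY_i,\qquad-\varepsilon H\le Y_i\le\varepsilon H\Big(\frac1{p_i}-1\Big).\tag{10}$$
*In a balanced game, the rule therefore pins $H\mathbf f-q\boldsymbol\Delta$ exactly.*

*Proof:* Write $g_t=g(a_0^t,\mathbf a^t)$. The debt stays nonnegative. If $1\le Q_t\le\kappa H$, then $Q_{t+1}\le(\kappa H-\kappa)/\delta=\kappa H$. If $Q_t<1$, the hypothesis gives the same bound. The debt is therefore bounded, and telescoping (5) gives $\sum_t\delta^t(J_t-g_t)=q$ on every path.

User $i$'s stage payoff is $f_i+\Delta_i(G_i-J_t)$. Hence the identity in (10) holds for all strategies, with
$$Y_i=\mathbb E\sum_t\delta^t\big(G_i(a_0^t,\mathbf a^t)-g_t\big).$$

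If $a_i=\bar a_i$, then $G_i\ge0$ by monotonicity, and $G_i\ge G_j-\varepsilon$ for all $j$. Thus $G_i\ge g-\varepsilon$. By always playing $\bar a_i$, user $i$ secures $Y_i\ge-\varepsilon H$. On the other hand, $g\ge\mathbf p\cdot\mathbf G$ gives $\mathbf p\cdot\mathbf Y\le0$. Together, these give both bounds in (10).

Finally, suppose that the other users play $\bar{\mathbf a}_{-i}$. Then $G_i-g\le0$ by (3), with equality at $\bar a_i$. Every subgame is a debt rule with initial debt in $[0,\kappa H]$, so always playing $\bar{\mathbf a}$ is an SPE. ∎

### C. Above the Threshold

We first reduce (b) to (c). If $\rho<1$, then $\mathbf f$ lies outside the closed convex set $\mathcal F(\bar a_0)-\mathbb R_+^N$. Hence some $\boldsymbol\lambda\ge\mathbf 0$ satisfies $\boldsymbol\lambda\cdot\mathbf u(\bar a_0,\mathbf a)<\boldsymbol\lambda\cdot\mathbf f$ for all $\mathbf a$. After perturbing and rescaling, we may assume that $\boldsymbol\lambda>\mathbf 0$ and $\boldsymbol\lambda\cdot\boldsymbol\Delta=1$. With $p_i=\lambda_i\Delta_i$,
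$$\mathbf p\cdot\mathbf G(\bar a_0,\mathbf a)=1+\boldsymbol\lambda\cdot(\mathbf u(\bar a_0,\mathbf a)-\mathbf f)<1.$$
Also $u_j(\bar a_0,a_j,\bar{\mathbf a}_{-j})\le\underline v_j^w<f_j$, so $G_j(\bar a_0,a_j,\bar{\mathbf a}_{-j})<1$. Thus $\kappa(\mathbf p)>0$, which is (4) when $\varepsilon=0$.

Now assume (4). We construct an anchor of any given length $m$. Put
$$\gamma=\frac1N\Big(\kappa-\varepsilon\sum_l\frac1{p_l}\Big)>0,\qquad q_k=H\sum_{l=k}^N\Big(\frac{\varepsilon}{p_l}+\gamma\Big),\qquad q_{N+1}=0.$$
Let $\sigma^k$ be the debt rule with initial debt $q_k\le\kappa H$, and let $b_k=Hf_k-\Delta_k(q_{k+1}+\varepsilon H)$. For large $H$, Lemma 6 applies. User $k$ then receives at least $b_k$ under $\sigma^l$ for $l>k$, and at most $b_k-\gamma H\Delta_k$ under $\sigma^k$.

For $0\le q\le m$, consider the path on which the users always play $\bar{\mathbf a}$, while the device plays $\bar a_0$ in the first $q$ periods and $0$ afterward. For large $H$, Lemma 2 applies with $y_k=Hf_k$ and $E_k=m\Delta_k$. The resulting priority rule pins $H\mathbf f-\sum_{t<q}\delta^t\boldsymbol\Delta$ exactly. These rules form an anchor of length $m$ for all $\delta$ close to $1$.

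Let $\mathbf v\in\mathcal V$. It is dominated by a point of $\mathcal F(0)$, so by (9) the open box between $\underline{\mathbf v}^w$ and $\mathbf v$ lies in $\mathcal V$. Lemma 5 shows that $\mathbf v$ is strongly sustainable for all $\delta$ close to $1$.

This gives $\liminf_{\delta\to1}\mathcal W(\delta)\ge\sup_{\mathcal V}W$. Conversely, by monotonicity each user can secure $\underline v_i^w$ under any rule. Since $\mathbf f\in\mathcal V$ and $\mathcal F$ is convex, every SPE payoff lies in the closure of $\mathcal V$. Hence $\mathcal W(\delta)\le\sup_{\mathcal V}W$. ∎

## Appendix D: Proof of Theorem 2

Condition (6) says that $H\ge34/(\theta s)$. Since $\theta,s\le1$, it implies $H\ge34$. Put $\xi_i=v_i/\bar v_i$ and $\zeta=1/(H-1)$. Then $\sum_i\xi_i=1$ and $\xi_i\ge s\ge3\zeta$.

### A. The Schedule

The next lemma adapts the earliest-deadline argument for chairman assignment [18] to discounting.

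**Lemma 7.** *There is a sequence of users $i_0,i_1,\dots$ such that the lags defined by*
$$\boldsymbol\ell(0)=\mathbf 0,\qquad\boldsymbol\ell(t+1)=(1+\zeta)\boldsymbol\ell(t)+\boldsymbol\xi-\mathbf e_{i_t}$$
*satisfy $-1\le\ell_i(t)\le2$ for all $i$ and $t$.*

*Proof:* The lags sum to zero. Call a user *eligible* if its lag is nonnegative. Its *deadline* is the first time at which its lag would exceed $2$ if it were not served again. Always serve an eligible user with the earliest deadline. The lower bound holds because only eligible users are served, and an unserved lag that is at least $-1$ increases.

Suppose that the upper bound first fails at time $T$, for user $j$. Before $T$, no user's deadline decreases. Let $t_0<T$ be the last time at which the served user had a deadline later than $T$, and put $t_0=-1$ if there is no such time. Let $S$ consist of $j$ and all users served strictly between $t_0$ and $T$. Write $\ell_S$ and $\xi_S$ for sums over $S$. For $t_0<t<T$,
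$$\ell_S(t+1)=(1+\zeta)\ell_S(t)+\xi_S-1.\tag{11}$$

If $t_0=-1$, then (11) gives $\ell_S(T)\le0$. Otherwise, at time $t_0$ every member of $S$ had a deadline at most $T$, so none was eligible. Thus $\ell_S(t_0+1)<1$. The user served at $t_0$ is outside $S$, so $1-\xi_S\ge\zeta$, and (11) preserves the bound. In both cases, $\ell_S(T)<1$.

Now take $i\in S\setminus\{j\}$. Let $t$ be its last service before $T$, and let $d\le T$ be its deadline at that time. Without this service, its lag would start nonnegative, grow by at least $\xi_i$ per period, and still be at most $2$ at time $d-1$. Hence $d-1-t\le2/\xi_i$. The service lowers its lag at time $d$ by
$$(1+\zeta)^{d-1-t}\le e^{2/3}<2.$$
So $\ell_i(d)>0$, and therefore $\ell_i(T)>0$. This gives $\ell_S(T)>2$, a contradiction. ∎

In period $t$, let user $i_t$ take its maximal action while all others, including the device, take $0$. Since $1+\zeta=1/\delta$ and the lags are bounded, telescoping gives
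$$X_i^t=Hv_i+\bar v_i\ell_i(t)/\delta.$$
The path has payoff exactly $\mathbf v$, and $|X_i^t-Hv_i|\le3\bar v_i$ for all $t$.

### B. The Fallback Rules

The hypothesis of Lemma 6 holds, because $\Delta_j\le f_j$ gives
$$1+\max_{\mathbf a}g(0,\mathbf a)\le\max_j\frac{\bar v_j}{\Delta_j}\le\frac{\kappa}{\theta s}\le\kappa(H-1).$$

Let $L$ be the largest integer with $1-\delta^L\le\theta/3$. Then
$$\delta^{-L}-1\le\theta/2,\qquad(1-\delta^L)H>\theta H/3-1.$$

Under $\sigma^k$, the device plays $0$ for $L$ periods. It then starts the debt rule with
$$q=\frac{2f_k}{\Delta_k}\sum_{t<L:\ a_k^t\ne0}\delta^{t-L}\ \le\ \frac{2f_k}{\Delta_k}(\delta^{-L}-1)H\ \le\ \kappa H.$$
By Lemma 6, the total continuation payoff is exactly $H\mathbf f-q\boldsymbol\Delta$.

Proceed backward through the $L$ periods. The action of a user $j\ne k$ does not affect its continuation payoff, so it plays its strictly dominant action $\bar a_j$. A nonzero action then gains user $k$ at most $f_k$ and costs it exactly $2f_k$ in present value. Thus $k$ is silent in all $L$ periods. This also constructs a pure-strategy SPE.

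In every SPE of $\sigma^k$, each user $j\ne k$ therefore receives at least $Hf_j$. User $k$ receives
$$\delta^LHf_k<Hf_k-\frac{\theta Hf_k}3+f_k\le Hf_k-\frac{31}3\bar v_k<Hf_k-10\bar v_k.$$
Lemma 2 applies with $y_k=Hv_k$, $b_k=Hf_k$, $E_k=3\bar v_k$, and $M_k=\bar v_k$. ∎
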